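# Morozov's principle for harmonic data assimilation: convergence rates and the shape of the boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $H^1$ error of the Tikhonov–Morozov solution to the data assimilation problem for the Laplace equation in a bounded Lipschitz domain. In any dimension, the following three properties are shown to be equivalent: the convergence has a Hölder rate for all solutions which extend harmonically across the boundary, it has a Hölder rate for the constant solution $1$, the boundary is real analytic. In a plane polygon, for every nonzero entire solution and under a mild non-degeneracy condition on the noise, we compute an explicit equivalent of the error. It is a negative power of $\log(1/\delta)$, where $\delta$ is the noise level. Lastly, in simply connected plane Lipschitz domains, we determine up to constants in the exponent the best rate that a stable method, for example any convergent linear method, can achieve for functions harmonic and bounded in a larger domain. This rate is of Hölder type exactly when the exterior harmonic measure is bounded by a multiple of the interior one.

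## 1 Introduction

We study the following model problem of data assimilation. A function $u\in H^1(\Omega)$ is harmonic in a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$. Its boundary values are unknown, and it must be recovered from its values in $\omega\Subset\Omega$, measured with an $L^2$ error at most $\delta$. Bourgeois and Dardé [9] regularize this problem by a mixed formulation, which amounts to a Tikhonov regularization in $H^1(\Omega)$. They justify Morozov's choice of the parameter, although the underlying operator does not have a dense range, and they compute the resulting solution $u^\delta$ by duality. Convergence is obtained without a rate. In their experiments, $\Omega$ is a square and $u$ is entire, yet noise levels of 2% to 10% produce relative $H^1$ errors of 20% to 60%.

The known rates for such problems are of two kinds. Conditional stability gives Hölder rates inside $\Omega$ and logarithmic rates up to the boundary [2, 6, 8]. Sharpness is then understood in the worst case over a class of solutions, see also [10, 15, 25]. Source conditions give Hölder rates in the whole domain [5], but they are abstract assumptions on $u$. Neither approach tells how fast a given solution is recovered. A function which is harmonic and bounded in a larger domain depends on the data with Hölder stability in all of $\Omega$, so one might expect a Hölder rate for the usual test functions. We show that this expectation is wrong, and we determine what happens instead.

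Our first objective is to characterize the domains in which the expectation holds. They are exactly those with a real analytic boundary, and the single solution $u=1$ detects this property. Likewise, the error for $u=1$ decays faster than every power of $1/\log(1/\delta)$ if and only if the boundary is $C^\infty$.

Our second objective is to compute the error in a plane polygon. For every nonzero entire solution and non-degenerate noise, we obtain the leading term of $u-u^\delta$. For example, if $\Omega$ is a rectangle with sides parallel to the axes, and $\nabla u$ is nonzero at one of its vertices $z_j$, then

$$\|u-u^\delta\|_{H^1(\Omega)}^2\sim\frac1{2\log(1/\delta)}\sum_{j=1}^4\frac{|\nabla u(z_j)|^2}{|\partial_x\partial_y\alpha(z_j)|},$$

where $\alpha$ is the capacitary potential of $\omega$ in $\Omega$. We also find the exact interior rate, and we show that no a priori choice of the parameter improves on Morozov's for worst-case noise. For the related Cauchy problem, asymptotic expansions of the regularized solution are mentioned as an open question in [7].

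Our third objective is to decide whether another method can do better on solutions which extend beyond $\overline\Omega$. We consider all methods which are stable in $H^1(\Omega)$, a class containing every convergent linear method. In simply connected plane domains, the best rate is determined by a comparison of the interior and exterior harmonic measures. For a square it is $\exp(-c|\log\delta|^{1/3})$, up to the value of $c$, and a finite rank change of the Tikhonov penalty achieves it. In any dimension, an explicit change of norm restores Hölder rates in $C^2$ domains, whereas no stable method does so in a polytope. All our results concern the continuous problem, and discretization is not addressed.

Several ideas come from earlier work. The reduction in section 2 is in the spirit of the converse results of [13]. The connection between quadrature identities, continuation of potentials and analytic boundaries is classical [24], and it is related to restriction operators in [17]. Our use of free boundary regularity and of corners parallels the theory of non-scattering obstacles [4, 12, 23]. The identity of Lemma 4.2 is a variant of the mother body of a polyhedron [16]. The lower bounds of section 5 are analogous to the stability barriers of [22, 1] for equispaced and Fourier samples. Penalties which vanish on a chosen subspace are used in [21].

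Section 2 reduces the error to an extremal problem. Section 3 contains the characterization of analytic and smooth boundaries, section 4 treats polygons, and section 5 treats general methods. An appendix states the main classical results that we use.

## 2 The error of the Morozov solution

### 2.1 Setting

Throughout, $\omega\Subset\Omega$ is a nonempty open set of class $C^2$, not necessarily connected. We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the usual scalar product and norm of the real space $V=H^1(\Omega)$, and by $\|\cdot\|_\omega$ the norm of $L^2(\omega)$. Balls are denoted $D(x,r)$. The positive constants $c,C$ do not depend on $\delta$, and

$$L=\log(1/\delta).$$

For $v\in V$, let $Bv\in H_0^1(\Omega)$ solve $\Delta Bv=\Delta v$. Following [9], we set $H=H_0^1(\Omega)\times L^2(\omega)$ and $Av=(Bv,v|_\omega)$. The kernel $\mathcal H$ of $B$ is the space of harmonic functions in $V$. We write $\mathcal H(\overline\Omega)$ for the functions which are harmonic in some neighborhood of $\overline\Omega$.

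Let $u\in\mathcal H$, and let $g^\delta=(0,f^\delta)$ with $\|f^\delta-u\|_\omega\le\delta$. The Tikhonov solution $u^\delta_\varepsilon$ minimizes $\|Av-g^\delta\|_H^2+\varepsilon\|v\|^2$. The Morozov solution $u^\delta$ is the element of least norm in

$$K^\delta=\{v\in V:\ \|Av-g^\delta\|_H\le\delta\}.$$

Let $g_\perp^\delta$ be the projection of $g^\delta$ on $(\operatorname{Range}A)^\perp$. By [9, Theorems 2.3, 2.5 and formula (12)], if

$$\|g_\perp^\delta\|_H<\delta<\|g^\delta\|_H,\tag{1}$$

then $u^\delta=u^\delta_{\varepsilon(\delta)}$, where $\varepsilon(\delta)$ is given by Morozov's principle, and there is $p^\delta\ne0$ in $H$ such that

$$u^\delta=A^*p^\delta,\qquad g^\delta-Au^\delta=\delta\frac{p^\delta}{\|p^\delta\|_H},\qquad\varepsilon(\delta)=\frac\delta{\|p^\delta\|_H}.\tag{2}$$

We denote by $\mathcal E_u(\delta)$ and $\mathcal E_u(\delta,\varepsilon)$ the suprema of $\|u-u^\delta\|$ and $\|u-u_\varepsilon^\delta\|$ over all $f^\delta$ with $\|f^\delta-u\|_\omega\le\delta$.

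Our lower bounds for $u^\delta$ also hold for individual data. Setting $r^\delta=g^\delta-Au$, we call a family of data *non-degenerate* if

$$\liminf_{\delta\to0}\ \delta^{-1}\big(\delta-\|r^\delta\|_H+\|A^*r^\delta\|\big)>0.\tag{3}$$

This covers exact data, arbitrary noise of norm at most $\rho\delta$ with a fixed $\rho<1$, and data $f^\delta=u+\delta f_0$ with any fixed $f_0$ of norm one. If $u\ne0$, then (3) implies (1) for small $\delta$.

We recall the interior stability estimate [2]. For every compact $\mathcal K\subset\Omega$ there are $C$ and $\vartheta\in(0,1)$ such that

$$\sup_{\mathcal K}|v|\le C\|v\|_\omega^{\vartheta}\|v\|^{1-\vartheta},\qquad v\in\mathcal H.\tag{4}$$

### 2.2 Reduction to an extremal problem

For $t>0$ we define

$$m_u(t)=\sup\{(u,v):\ v\in\mathcal H,\ \|v\|\le1,\ \|v\|_\omega\le t\}.\tag{5}$$

This quantity is a seminorm in $u$, is non-decreasing in $t$, and is at most $\|u\|$. If $v\in V$ satisfies $\|v\|\le M$ and $\|Av\|_H\le t$, then $v_0=v-Bv$ is harmonic, with $\|v-v_0\|\le C_0t$ and $\|v_0\|_\omega\le C_0t$. Therefore

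$$(u,v)\le M\,m_u(C_0t/M)+2C_0\|u\|\,t.\tag{6}$$

**Lemma 2.1.** *Let $u\in\mathcal H\setminus\{0\}$ and $0<\eta\le1/2$. For small $\delta$:*

*(i) $\mathcal E_u(\delta)\le m_u(\delta^{1-\eta})+C\delta^\eta$.*

*(ii) For non-degenerate data, $\|u-u^\delta\|\ge m_u(\delta^{1+\eta})-C\delta^\eta$.*

*(iii) For every $\varepsilon>0$, the number $\mathcal E=\mathcal E_u(\delta,\varepsilon)$ satisfies $m_u(\delta)\le\mathcal E+\mathcal E\,m_u(C_0\delta/\mathcal E)+2C_0\|u\|\delta$.*

*Proof.* Set $w=u-u^\delta$. Since $u^\delta$ is the projection of $0$ on the convex set $K^\delta$, which contains $u$, we have $\|u^\delta\|\le\|u\|$ and $(u^\delta,w)\ge0$. Hence

$$\|w\|^2\le(u,w),\qquad\|Aw\|_H\le2\delta.\tag{7}$$

If $\|w\|\ge2C_0\delta^\eta$, then (6) gives $\|w\|\le m_u(\delta^{1-\eta})+C\delta^{1-\eta}$. This proves (i).

Let the data be non-degenerate, and set $\hat p=p^\delta/\|p^\delta\|_H$. By (2), $Aw=\delta\hat p-r^\delta$. Taking the scalar product with $p^\delta$ gives

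$$\delta\|p^\delta\|_H\big(1-(r^\delta/\delta,\hat p)_H\big)=(w,u^\delta)\le\|u\|^2.$$

Suppose that $\delta\|p^\delta\|_H\to\infty$ along a sequence $\delta\to0$. Then $(r^\delta/\delta,\hat p)_H\to1$, so $r^\delta/\delta-\hat p\to0$. Since $A^*\hat p=u^\delta/\|p^\delta\|_H\to0$, this contradicts (3). Writing $u=w+A^*p^\delta$, we conclude that

$$\|p^\delta\|_H\le C/\delta,\qquad(u,v)\le\|w\|\,\|v\|+\|p^\delta\|_H\|Av\|_H\quad\text{for all }v\in V.\tag{8}$$

This implies (ii).

For (iii), let $S=(A^*A+\varepsilon)^{-1}A^*A$, and let $v$ be admissible in (5) with $t=\delta$. The data $(u\pm v)|_\omega$ produce the Tikhonov solutions $Su\pm Sv$. Hence $\|u-Su\|\le\mathcal E$ and $\|Sv\|\le\mathcal E$. The spectral theorem gives $\|ASv\|_H\le\|Av\|_H\le\delta$. We write $(u,v)=(u-Su,v)+(u,Sv)$ and apply (6) to the last term. $\square$

We say that a function of $\delta$ has a *Hölder rate* if it is $O(\delta^\gamma)$ for some $\gamma>0$, and a *superlogarithmic rate* if it is $O(L^{-s})$ for all $s$. By Lemma 2.1, each of these properties holds simultaneously for $m_u$, for $\mathcal E_u$, and for the error along any non-degenerate family of data. The lemma remains valid for any equivalent scalar product on $V$.

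## 3 Convergence rates and regularity of the boundary

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. The following are equivalent:*

*(a) $\partial\Omega$ is real analytic;*

*(b) $\mathcal E_u$ has a Hölder rate for every $u\in\mathcal H(\overline\Omega)$;*

*(c) $\mathcal E_u$ has a Hölder rate for $u=1$.*

*The following are also equivalent:*

*(a′) $\partial\Omega$ is of class $C^\infty$;*

*(b′) $\mathcal E_u$ has a superlogarithmic rate for every $u\in\mathcal H\cap C^\infty(\overline\Omega)$;*

*(c′) $\mathcal E_u$ has a superlogarithmic rate for $u=1$.*

*Proof.* The implications (b)⇒(c) and (b′)⇒(c′) are obvious.

Let $\lambda\in C^\infty(\overline\Omega)$ satisfy $\lambda=0$ and $\partial_\nu\lambda=\partial_\nu u$ on $\partial\Omega$. For $v\in\mathcal H$ we have $\int_\Omega\nabla\lambda\cdot\nabla v=0$. Green's formula applied to $u-\lambda$ then gives

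$$(u,v)=\int_\Omega(u+\Delta\lambda)\,v\,dx.\tag{9}$$

Assume (a) and $u\in\mathcal H(\overline\Omega)$. The Cauchy–Kowalevski theorem and a cut-off provide such a $\lambda$ with $u+\Delta\lambda=0$ near $\partial\Omega$. By (4) and (9), $m_u(t)\le Ct^\vartheta$, which gives (b).

Assume (a′) and $u\in\mathcal H\cap C^\infty(\overline\Omega)$. Solving the same Cauchy problem formally and using Borel's lemma, we make $u+\Delta\lambda$ vanish to infinite order on $\partial\Omega$. Let $v$ be admissible in (5) with $t=e^{-L}$, and let $s=\operatorname{dist}(x,\partial\Omega)$. We claim that

$$|v(x)|\le Cs^{-d/2}e^{-csL}.$$

By (4), only small $s$ matters. There is then a ball $D(y,r)\subset\Omega$ of fixed radius with $|x-y|=r-s$. The logarithm of $\|v\|_{L^2(D(y,\rho))}$ is convex in $\log\rho$. This norm is at most $1$ for $\rho=r$, and at most $Ce^{-cL}$ for $\rho=r/2$ by (4). It is therefore at most $Ce^{-csL}$ for $\rho=r-s/2$, and the mean value property proves the claim. Now (9) gives, for all $k$,

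$$m_u(e^{-L})\le C_k\sup_{s>0}s^ke^{-csL}\le C_k'L^{-k}.$$

This proves (b′).

We turn to the converse implications. Let $E$ be the fundamental solution of $\Delta$, and let $U=E*1_\Omega$. Fix $\xi\in\partial\Omega$. Since $\Omega$ is Lipschitz, there are a ball $D$ centered at $\xi$ and a bounded nonempty open set $\mathcal C$ of vectors such that

$$\operatorname{dist}(y+\tau\mathbf e,\Omega)\ge c\tau\qquad\text{for }y\in D\setminus\overline\Omega,\ \mathbf e\in\mathcal C,\ 0\le\tau\le1.$$

All the following estimates are uniform in $y$ and $\mathbf e$. Let $P_k$ be the orthonormal Legendre polynomials of $(0,1)$, and set

$$v_k(x)=\int_0^1P_k(\tau)\,\tau^dE(x-y-\tau\mathbf e)\,d\tau.$$

The functions $\tau^dE(\cdot-y-\tau\mathbf e)$ are harmonic in $\Omega$ and bounded in $V$. Hence $v_k\in\mathcal H$ and $\|v_k\|\le C$. For $x\in\omega$, the function $\tau\mapsto\tau^dE(x-y-\tau\mathbf e)$ is holomorphic and uniformly bounded in a fixed complex neighborhood of $[0,1]$. Its Legendre coefficients decay exponentially, so $\|v_k\|_\omega\le Ce^{-ck}$.

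The $k$-th Legendre coefficient of $h(\tau)=\tau^dU(y+\tau\mathbf e)$ equals $(1,v_k)$. Its modulus is thus at most $Cm_1(e^{-ck})$. Moreover,

$$\frac{h^{(j+d)}(0)}{(j+d)!}=\sum_{|\beta|=j}\frac{\partial^\beta U(y)}{\beta!}\,\mathbf e^\beta,$$

and the coefficients of a polynomial of degree $j$ are bounded by $C^{j+1}$ times its supremum on $\mathcal C$.

Under (c′), the Legendre coefficients of $h$ decay faster than any power of $k$. By Markov's inequality, each derivative of $h$ is uniformly bounded on $[0,1]$. Hence each derivative of $U$ is bounded in $D\setminus\overline\Omega$. By Stein's extension theorem, the restriction of $U$ to the exterior of $\Omega$ has a $C^\infty$ extension $\tilde U$ to a neighborhood of $\xi$.

Under (c), the coefficients decay exponentially. Then $h$ extends holomorphically, with a uniform bound, to a fixed neighborhood of $[0,1]$. Hence $|\partial^\beta U|\le C^{|\beta|+1}\beta!$ in $D\setminus\overline\Omega$. The Taylor series at an exterior point close to $\xi$ gives an analytic extension $\tilde U$.

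In both cases, near $\xi$, the function $W=U-\tilde U$ belongs to $W^{2,p}$ for all finite $p$ and vanishes outside $\Omega$. Since $\Delta\tilde U=0$ outside $\Omega$, we have

$$\Delta W=(1-\Delta\tilde U)1_\Omega,\qquad(1-\Delta\tilde U)(\xi)=1.$$

Theorem A.1 now gives (a′), respectively (a). $\square$

**Remark 3.1.** The failure is not confined to constants. Since $m_u$ is a seminorm in $u$, if $\partial\Omega$ is not analytic then, for every $u\in\mathcal H$, at most one of the functions $u+c$, $c\in\mathbb R$, is recovered at a Hölder rate.

**Remark 3.2.** Inequality (8) also holds for the two other examples of [9], with non-degenerate data.

For the Cauchy problem, take $\xi$ in the inaccessible part $\tilde\Gamma$ of the boundary, with $D$ small and the vectors of $\mathcal C$ short. The functions $v_k$ then have exponentially small Cauchy data on the accessible part. A Hölder rate for $u=1$ therefore forces $\tilde\Gamma$ to be analytic.

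For the heat equation, let $v$ be the heat kernel issued at time $T-s$ from a point at distance $\sqrt s$ from $\Omega$. In the space $V=L^2(0,T;H^1(\Omega))$, scaling gives $(1,v)_V\ge cs$ and $\|v\|_V\le Cs^{-d/4}$, while $\|Av\|_H\le Ce^{-c/s}$. Taking $s$ to be a small multiple of $1/L$ yields $\|1-u^\delta\|_V\ge cL^{-1-d/4}$, whatever the domain.

## 4 The case of a polygon

### 4.1 A quadrature identity

In this section $\Omega\subset\mathbb C$ is the interior of a simple polygon, with vertices $z_j$ and angles $\theta_j\in(0,2\pi)\setminus\{\pi\}$, and $u\in\mathcal H(\overline\Omega)$. Let $e_j$ be the unit vector of the inner bisector at $z_j$. In the coordinate $z=z_j+e_j\zeta$, the domain is locally the sector $|\arg\zeta|<\theta_j/2$, and

$$u=2\operatorname{Re}\sum_{n\ge0}a_{j,n}\zeta^n,\qquad a_{j,0}\in\mathbb R.$$

We set $b_{j,1}=-2\overline{a_{j,1}}\sin\theta_j$ and, for $n\ge2$,

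$$b_{j,n}=-2n\,\overline{a_{j,n}}\sin n\theta_j+a_{j,n-2}\sin\theta_j+\overline{a_{j,n-2}}\,\frac{\sin(n-1)\theta_j}{n-1}.\tag{10}$$

Let $n_j\le\infty$ be the first index $n$ with $b_{j,n}\ne0$, and define

$$\sigma=\min_j n_j\theta_j/\pi.$$

Note that $|b_{j,1}|=|\nabla u(z_j)|\,|\sin\theta_j|$. Thus $\sigma=\min_j\theta_j/\pi$ as soon as $\nabla u\ne0$ at a vertex of smallest angle.

**Lemma 4.1.** *Let $u\ne0$. If $u$ is harmonic in the whole plane, or if some $\theta_j/\pi$ is rational, then $\sigma<\infty$.*

*Proof.* Suppose that $n_j=\infty$, and drop the index $j$. Then $a_1=0$. Since $a_0$ is real and $|\sin k\theta|<k|\sin\theta|$ for $k\ge2$, formula (10) shows that

$$a_n\sin n\theta=0\iff a_{n-2}=0,\qquad n\ge2.$$

If $\sin n\theta=0$ for some $n\ge2$, the same holds for all odd multiples of $n$. Downward induction then shows that all coefficients whose index has the parity of $n$ vanish. If $\sin n\theta\ne0$ for all odd $n$, the odd coefficients vanish by upward induction. Hence $u$ is always even about $z_j$, and $u=0$ if $\theta/\pi$ is rational.

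If $u$ is entire and $\sigma=\infty$, then $u$ is even about three non-collinear points. It has two independent periods, so it is constant. Then $a_2=0$, which gives $a_0=0$. $\square$

For small $r_0>0$ we define

$$\ell(h)=\sum_j\int_0^{r_0}b_j(s)\,h(z_j+se_j)\,ds,\qquad b_j(s)=\sum_{n\ge1}b_{j,n}s^{n-1}.$$

By the trace theorem, $\ell$ is continuous on $H^1(\Omega;\mathbb C)$.

**Lemma 4.2.** *For small $r_0$, there is a compact set $\mathcal K\subset\Omega$ such that every holomorphic $h\in H^1(\Omega;\mathbb C)$ satisfies*

$$|(u,\operatorname{Re}h)-\operatorname{Re}\ell(h)|\le C\sup_{\mathcal K}|h|.$$

*Proof.* By Theorem A.3 we may assume that $h$ is a polynomial. Write $u=F+\overline F$ with $F$ holomorphic near $\overline\Omega$, and let $F_1'=F$. Then

$$\nabla u\cdot\nabla h+uh=\bar\partial\big(2\overline Fh'+(\bar zF+\overline{F_1})h\big).$$

Stokes' formula and an integration by parts along the boundary give

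$$(u,\operatorname{Re}h)=\operatorname{Re}\oint_{\partial\Omega}h\,\Xi,\qquad\Xi=\frac1{2i}\big(-2\,d\overline F+(\bar zF+\overline{F_1})\,dz\big).$$

On each side, $\bar z$ is an affine function of $z$. Thus $\Xi$ is the restriction of a holomorphic form defined near that closed side. We replace the side $[z_j,z_{j+1}]$ by the broken line through $z_j$, $z_j+r_0e_j$, $z_{j+1}+r_0e_{j+1}$ and $z_{j+1}$. For small $r_0$, the middle segments form a compact set $\mathcal K\subset\Omega$.

The bisector at $z_j$ now carries the difference between the forms of the outgoing and incoming sides. A change of origin or of primitive adds the same holomorphic form to both, so we may compute in the coordinate $\zeta$ with $F_1(0)=0$. We have $\bar\zeta=e^{i\theta_j}\zeta$ on the outgoing side and $\bar\zeta=e^{-i\theta_j}\zeta$ on the incoming one. Substituting $F=\sum a_{j,n}\zeta^n$, we find that the difference is $b_j(\zeta)\,d\zeta$. $\square$

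### 4.2 Solution of the extremal problem

Let $\alpha\in C(\overline\Omega)$ equal $1$ on $\overline\omega$, equal $0$ on $\partial\Omega$, and be harmonic in $\Omega\setminus\overline\omega$. It is superharmonic in $\Omega$. After a conformal map of $\Omega$ onto the unit disk, $\alpha$ extends harmonically across the circle, with a non-vanishing normal derivative. Let $2\pi\kappa>0$ be its total flux, and let $\tilde\alpha$ be its multivalued conjugate. For a small fixed $\tau>0$, the function

$$\psi=\exp\big(-(\alpha+i\tilde\alpha)/\kappa\big)$$

maps $\Sigma=\{z\in\Omega:\alpha<4\tau\}$ conformally onto the annulus $e^{-4\tau/\kappa}<|w|<1$. It extends to a homeomorphism from $\partial\Omega$ to the unit circle. Reflection in the variable $\zeta^{\pi/\theta_j}$ gives constants $c_j>0$ such that, as $s\to0$,

$$\alpha(z_j+se_j)\sim c_js^{\pi/\theta_j},\qquad\psi(z_j+se_j)=\psi(z_j)\exp\Big(-\frac{c_j}\kappa s^{\pi/\theta_j}(1+o(1))\Big).$$

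We choose $r_0$ so that the segments defining $\ell$ lie in $\{\alpha\le\tau\}$.

From now on we assume $\sigma<\infty$. Let $J$ be the set of $j$ with $n_j\theta_j/\pi=\sigma$, and define

$$\gamma_j=\frac{\theta_j}\pi\,\Gamma(\sigma)\,b_{j,n_j}\,c_j^{-\sigma},\qquad K=\Big(\frac1{2\pi\sigma}\sum_{j\in J}|\gamma_j|^2\Big)^{1/2}.\tag{11}$$

Rescaling $s$ by $n^{-\theta_j/\pi}$ and using dominated convergence, we obtain

$$\ell_n:=\ell(\psi^n)=(n/\kappa)^{-\sigma}\Big(\sum_{j\in J}\gamma_j\psi(z_j)^n+o(1)\Big),\qquad n\to+\infty.$$

The numbers $\psi(z_j)$ are distinct and have modulus one. By Abel summation, the cross terms in $|\ell_n|^2$ are negligible in the following sum, so that

$$T(N):=\Big(\sum_{n>N}\frac{|\ell_n|^2}{\pi n}\Big)^{1/2}\sim K\,(N/\kappa)^{-\sigma}.\tag{12}$$

**Lemma 4.3.** *Let $v=v_L\in\mathcal H$ satisfy $\|v\|\le1$ and $\|v\|_\omega\le e^{-L(1-o(1))}$ along a sequence $L\to\infty$.*

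*(a) We have $L^{-1}\log|\nabla v|+\alpha\le o(1)$, locally uniformly in $\Omega$.*

*(b) If $\rho>0$ and $|\nabla v|\le e^{-2\tau\rho L}$ on $\{\alpha=2\tau\}$ for large $L$, then $\limsup L^\sigma(u,v)\le K\rho^{-\sigma}$.*

*In particular, $\limsup L^\sigma(u,v)\le K$.*

*Proof.* Fix $x_0\in\omega$, and write $v=\operatorname{Re}h$ with $h$ holomorphic and $h(x_0)$ real. Then $|\nabla v|=|h'|$.

Let $\eta>0$. Since $\omega$ is $C^2$, it has an inner parallel set $\omega'\Subset\omega$ whose capacitary potential satisfies $\alpha'\ge\alpha-\eta$. Interior estimates give $|h'|\le C\|v\|_\omega$ on $\overline{\omega'}$, and $|h'|\le C$ on the compact set $\{\alpha'\ge\eta\}$. The maximum principle for $\log|h'|$ then gives

$$|h'|\le C\|v\|_\omega^{\alpha'-\eta}\quad\text{on }\{\alpha'\ge\eta\}.$$

This proves (a). It also shows that $h=O(e^{-cL})$ on each compact subset of $\Omega$.

For (b), expand $h=\sum_{n\in\mathbb Z}h_n\psi^n$ in $\Sigma$. Cauchy's formula on $\{\alpha=2\tau\}$ gives

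$$h_0=O(e^{-cL}),\qquad|nh_n|\le Ce^{2\tau(n/\kappa-\rho L)}.$$

Take $0<\rho'<\rho$ and $N=\rho'\kappa L$. Then $\sum_{n\le N}h_n\psi^n=O(e^{-cL})$ on $\{\alpha\le\tau\}$. Orthogonality in the annulus and conformal invariance of the Dirichlet integral give

$$\pi\sum_{n>N}n|h_n|^2\big(1-e^{-8\tau n/\kappa}\big)\le\int_\Sigma|h'|^2\le1.$$

By Lemma 4.2 and the Cauchy–Schwarz inequality,

$$(u,v)=\operatorname{Re}\sum_{n>N}h_n\ell_n+O(e^{-cL})\le(1+o(1))T(N).$$

We use (12) and let $\rho'\to\rho$. The last assertion follows because, by (a), every $\rho<1$ is allowed in (b). $\square$

We now construct almost extremal functions. Fix $\chi\in C^\infty(\Omega)$ equal to $1$ on $\{\alpha\le\tau\}$ and to $0$ on $\{\alpha\ge3\tau\}$. Let $Q=\sum_{n>N}\beta_n\psi^n$ with $M^2=\pi\sum n|\beta_n|^2<\infty$. As $N\to\infty$, uniformly in $Q$,

$$|Q|\le CMe^{-N\alpha/\kappa}\ \text{ on compact subsets of }\Sigma,\qquad\|\chi\operatorname{Re}Q\|=(1+o(1))M.\tag{13}$$

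The first estimate follows from the Cauchy–Schwarz inequality. For the second, the Dirichlet integral over $\{\alpha<\tau\}$ equals $\pi\sum n|\beta_n|^2(1-e^{-2\tau n/\kappa})$, and the rest of the Dirichlet integral is exponentially small. The $L^2$ norm is $o(M)$ by Rellich's theorem. We set

$$Q_N=\sum_{n>N}\frac{\overline{\ell_n}}{\pi n}\psi^n,\qquad q_N=\chi\operatorname{Re}Q_N,\tag{14}$$

so that $\|q_N\|\sim T(N)$ and $\ell(\chi Q_N)=T(N)^2$.

**Lemma 4.4.** *Let $\eta>0$ and $N=(1+\eta)\kappa L$. There are $c>0$ and functions $v\in\mathcal H$ such that, as $L\to\infty$,*

$$\|v-q_N\|=O(e^{-cL}),\qquad\|v\|_\omega=O(e^{-(1+c)L}),\qquad(u,v)=T(N)^2+O(e^{-cL}).$$

*Proof.* Transport all functions to the unit disk by a conformal map. Choose a slightly larger disk $D$, independent of $L$, on which the extension of $\alpha$ is superharmonic and at least $-\eta\tau/2$. By (13), $|Q_N|e^{L\alpha}\le Ce^{-\eta\tau L}$ on the support of $\bar\partial\chi$. Theorem A.2, with the subharmonic weight $-2L\alpha$, provides $\phi$ such that

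$$\bar\partial\phi=Q_N\bar\partial\chi\ \text{ in }D,\qquad\int_D|\phi|^2e^{2L\alpha}\le Ce^{-2\eta\tau L}.$$

Thus $\|\phi\|_\omega\le Ce^{-(1+\eta\tau)L}$ and $\|\phi\|_{L^2(D)}\le Ce^{-\eta\tau L/2}$. Interior regularity for $\bar\partial$ shows that the Dirichlet integral of $\phi$ on the unit disk is exponentially small. Returning to $\Omega$ and using Poincaré's inequality, we get $\|\phi\|_{H^1(\Omega)}=O(e^{-cL})$.

The function $h=\chi Q_N-\phi$ is holomorphic in $\Omega$, equals $-\phi$ in $\omega$, and is exponentially small on compact sets. By Lemma 4.2, $v=\operatorname{Re}h$ has the required properties. $\square$

### 4.3 Asymptotics of the Morozov solution

**Theorem 4.1.** *Let $\Omega$ be a polygon, and let $u\in\mathcal H(\overline\Omega)$ satisfy $\sigma<\infty$. This includes every nonzero entire harmonic function. For any non-degenerate data, the following hold as $\delta\to0$.*

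*(i) With $K$ given by (11) and $q_N$ by (14),*

$$\|u-u^\delta\|\sim\mathcal E_u(\delta)\sim\frac K{(\log(1/\delta))^{\sigma}},\qquad u-u^\delta=q_{\kappa L}+o(L^{-\sigma})\ \text{ in }H^1(\Omega).$$

*(ii) Morozov's parameter satisfies $\varepsilon(\delta)=\delta^{2+o(1)}$. Moreover,*

$$\inf_{\varepsilon>0}\mathcal E_u(\delta,\varepsilon)\ge(1-o(1))\,\mathcal E_u(\delta).$$

*(iii) If $G\Subset\Omega$ is a nonempty open set with $\alpha_G=\inf_G\alpha<1$, then*

$$\|\nabla(u-u^\delta)\|_{L^2(G)}=\delta^{\alpha_G+o(1)}.$$

*Proof.* Lemma 4.3 gives $\limsup L^\sigma m_u(e^{-L})\le K$. Normalizing the functions of Lemma 4.4 and letting $\eta\to0$ gives the matching lower bound. Hence

$$m_u(e^{-L})\sim KL^{-\sigma}.\tag{15}$$

The equivalents in (i) follow from Lemma 2.1 (i) and (ii), since $\eta$ is arbitrarily small.

Set $w=u-u^\delta$ and $v=(w-Bw)/\|w-Bw\|$. By (7), $v$ satisfies the assumptions of Lemma 4.3, and

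$$(u,v)\ge(1-o(1))KL^{-\sigma}.\tag{16}$$

Let $v'$ be the normalized function of Lemma 4.4, with $N=(1+\eta)\kappa L$. Then

$$(u,v+v')\ge\big(1+(1+\eta)^{-\sigma}-o(1)\big)KL^{-\sigma}.$$

In particular $\|v+v'\|\ge cL^{-\sigma}$, so Lemma 4.3 applies to $(v+v')/\|v+v'\|$. It yields $\liminf\|v+v'\|\ge1+(1+\eta)^{-\sigma}$. By the parallelogram law, $\limsup\|v-v'\|^2\le C\eta$. By (12) and (13), we also have $\limsup L^{2\sigma}\|q_N-q_{\kappa L}\|^2\le C\eta$. Therefore $\limsup L^\sigma\|w-q_{\kappa L}\|\le C\sqrt\eta$, and letting $\eta\to0$ completes the proof of (i).

By (8), $\|p^\delta\|_H\le C/\delta$ and $m_u(\delta^{1-\eta})\le\|w\|+\delta^{1-\eta}\|p^\delta\|_H$. With (15) and (i), the second inequality gives $\|p^\delta\|_H\ge c_\eta L^{-\sigma}\delta^{\eta-1}$. Thus $\varepsilon(\delta)=\delta^{2+o(1)}$ by (2).

Since $m_u\le\|u\|$, Lemma 2.1 (iii) gives $\mathcal E=\mathcal E_u(\delta,\varepsilon)\ge cL^{-\sigma}$, uniformly in $\varepsilon$. Hence $m_u(C_0\delta/\mathcal E)\to0$ uniformly, and a second use of the same inequality proves (ii).

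The upper bound in (iii) follows from Lemma 4.3 (a), since $\|Bw\|=O(\delta)$. Suppose that the lower bound fails. Then there is $\eta>0$ with $\alpha_G+3\eta<1$ such that $\|\nabla w\|_{L^2(G)}\le\delta^{\alpha_G+3\eta}$ along a sequence. Choose a closed disk in $G$ on which $\alpha\le\alpha_G+\eta$. By interior estimates, the function

$$Z=L^{-1}\log|\nabla v|+\alpha$$

is at most $-\eta$ on this disk for large $L$. It is subharmonic in the connected open set $\{0<\alpha<1\}$, and $Z\le o(1)$ locally uniformly. The two-constants theorem then gives $Z\le-c$ on $\{\alpha=2\tau\}$. Thus Lemma 4.3 (b) applies with some $\rho>1$, which contradicts (16). $\square$

**Remark 4.1.** For a rectangle with $\nabla u\ne0$ at some vertex, we have $\sigma=1/2$ and $K^2=\frac14\sum_j|\nabla u(z_j)|^2/c_j$. If the sides are parallel to the axes, then $2c_j=|\partial_x\partial_y\alpha(z_j)|$, which gives the formula of the introduction. It applies to both test functions of [9], for any $C^2$ set $\omega$ compactly contained in the square. Asymptotically, halving the error requires replacing $\delta$ by $\delta^4$.

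**Remark 4.2.** The upper bound in (iii) holds for every $u\in\mathcal H$, by (7) and Lemma 4.3 (a). In a polygon, a nonzero entire solution therefore has no better interior exponent than the one guaranteed for an arbitrary solution of finite energy.

## 5 Other regularization methods

### 5.1 Stable methods

A *method* is a family of maps $R_\delta:L^2(\omega)\to V$, defined for small $\delta$. Its error is

$$\mathcal E_u(R,\delta)=\sup\{\|R_\delta f-u\|:\ \|f-u\|_\omega\le\delta\}.$$

It is *convergent* if this error tends to $0$ for every $u\in\mathcal H$. It is *stable* if there is $M$ such that, for small $\delta$,

$$\|R_\delta f\|\le M\big(\|w\|+\|f-w\|_\omega/\delta\big)\qquad\text{whenever }w\in\mathcal H,\ \|f-w\|_\omega\le\delta.\tag{17}$$

Morozov's method is stable for any equivalent norm on $V$. Every convergent method consisting of bounded linear maps is also stable. Indeed, convergence for $u=0$ gives $\delta\|R_\delta\|\to0$, and the Banach–Steinhaus theorem bounds the maps $w\mapsto R_\delta(w|_\omega)$ on $\mathcal H$ as $\delta\to0$.

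Fix a bounded domain $\Omega'\supset\overline\Omega$. Let $X$ be the set of harmonic functions in $\Omega'$ bounded by $1$, and set

$$\mathcal E_X(R,\delta)=\sup_{u\in X}\mathcal E_u(R,\delta).$$

Selecting any element of $X$ compatible with the data gives a Hölder rate on $X$, by interior stability in $\Omega'$. We ask whether a stable method can have such a rate.

**Lemma 5.1.** *Let $R$ satisfy (17), and let $p\in X$ and $q\in\mathcal H$ be such that*

$$\|q\|_\omega\le\delta,\qquad\|p-q\|+\|q\|_\omega/\delta\le\|p\|/(2M).$$

*Then $\mathcal E_X(R,\delta)\ge\|R_\delta(p|_\omega)-p\|\ge\|p\|/2$.*

*Proof.* Apply (17) with $f=p|_\omega$ and $w=p-q$. $\square$

### 5.2 The best rate in the plane

Let $\Omega\subset\mathbb C$ be a simply connected Lipschitz domain, and fix $x_0\in\omega$. Let $\varphi_i$ map $\Omega$ conformally onto the unit disk, with $\varphi_i(x_0)=0$. Let $\varphi_e$ map the exterior of $\Omega$ conformally onto the exterior of the disk, fixing infinity. The Green functions $G_i=-\log|\varphi_i|$ and $G_e=\log|\varphi_e|$ are extended by zero. We denote by $\mu_i$ and $\mu_e$ the harmonic measures on $\partial\Omega$ seen from $x_0$ and from infinity, and we set

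$$\varpi(s)=\sup\{\mu_e(I):\ I\text{ an arc of }\partial\Omega,\ \mu_i(I)\le s\},\qquad\mathcal N(\delta)=\frac1{\varpi(1/L)}.$$

The function $\varpi$ is non-decreasing and subadditive, tends to $0$ at $0$, and satisfies $\varpi(s)\ge s/2$ for $s\le1$. Hence $\mathcal N(\delta)\to\infty$ and $\mathcal N(\delta)\le2L$.

Let $\Pi_n$ be the orthogonal projector of $V$ onto the harmonic polynomials of degree at most $n$.

**Lemma 5.2.** *There is $c_0=c_0(\Omega,\omega,x_0)>0$ such that, for small $\delta$ and $n=\lfloor c_0\mathcal N(\delta)\rfloor$,*

$$\|v\|\le2\|v-\Pi_nv\|+\delta^{-1/2}\|Av\|_H,\qquad v\in V.\tag{18}$$

*Proof.* Let $P$ be a complex polynomial of degree at most $n$, and write $P\circ\varphi_e^{-1}=\sum_{m\le n}\beta_mw^m$. Up to an additive constant, $P|_\Omega$ has a compactly supported Sobolev extension with Dirichlet integral at most $C\int_\Omega|P'|^2$. Dirichlet's principle outside the disk gives $\sum|m||\beta_m|^2\le C\int_\Omega|P'|^2$. With $\Omega_n=\{G_e<1/n\}$, it follows that

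$$\int_{\Omega_n\setminus\Omega}|P'|^2=\pi\sum_{m\le n}m|\beta_m|^2(e^{2m/n}-1)\le C\int_\Omega|P'|^2.\tag{19}$$

Let $k$ be a large number, and let $\mathcal S=\{z\in\Omega:G_i<k/L\}$. Take $z\in\mathcal S$, a nearest boundary point $\xi$, and $s=|z-\xi|$. By Theorem A.4, the arc $I$ of length $s$ centered at $\xi$ satisfies $\mu_i(I)\le Ck/L$. Hence $\mu_e(I)\le Ck/\mathcal N(\delta)$. The same theorem gives $G_e\le C_k/\mathcal N(\delta)$ on $D(z,ks)$. If $c_0<1/C_k$, we obtain

$$\rho(z):=\operatorname{dist}(z,\mathbb C\setminus\Omega_n)\ge k\operatorname{dist}(z,\partial\Omega),\qquad z\in\mathcal S.$$

We bound $|P'(z)|^2$ by its mean on $D(z,\rho(z)/2)$ and integrate over $z\in\mathcal S$. If $y$ belongs to this disk, then $\rho(z)/2\le\rho(y)\le3\rho(z)/2$. For a given $y$, the relevant points $z$ therefore lie in $D(y,\rho(y))$ and within $2\rho(y)/k$ of $\partial\Omega$. Since the boundary is Lipschitz, they fill an area at most $C\rho(y)^2/k$. Fubini's theorem and (19) give

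$$\int_{\mathcal S}|P'|^2\le\frac Ck\int_\Omega|P'|^2.\tag{20}$$

To prove (18), we may assume that $\|v\|=1$ and $\|Av\|_H\le\delta^{1/2}$. Then $v_0=v-Bv$ is harmonic, with $\|v-v_0\|+\|v_0\|_\omega\le C\delta^{1/2}$. The logarithm of $\int_{\{G_i>t\}}|\nabla v_0|^2$ is convex in $t$, as the Taylor expansion in $\varphi_i$ shows. This integral is bounded at $t=0$, and is $O(\delta)$ at a large fixed $t$. Hence

$$\int_{\Omega\setminus\mathcal S}|\nabla v_0|^2\le Ce^{-ck}.$$

Also $\|v_0\|_{L^2(\Omega)}=o(1)$ uniformly, by (4) and Rellich's theorem. With (20), we obtain for $p=\operatorname{Re}P$

$$|(p,v)|\le\big(Ck^{-1/2}+Ce^{-ck}+o(1)\big)\|p\|.$$

For $k$ large and $\delta$ small, this gives $\|\Pi_nv\|\le1/2$, and (18) follows. $\square$

**Theorem 5.1.** *Let $\Omega$ be a simply connected plane Lipschitz domain.*

*(i) Let $n$ be as in Lemma 5.2, and let $R_\delta f$ minimize $\|Av-(0,f)\|_H^2+\delta\|v-\Pi_nv\|^2$. This method is linear, convergent and independent of $\Omega'$. For small $\delta$,*

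$$\mathcal E_X(R,\delta)\le e^{-c\mathcal N(\delta)}.$$

*(ii) For every stable method $R$ there is $C$ such that, for small $\delta$,*

$$\mathcal E_X(R,\delta)\ge e^{-C\mathcal N(\delta)}.$$

*In particular, a stable method with a Hölder rate on $X$ exists if and only if $\mu_e\le C\mu_i$ for some constant $C$.*

*Proof.* By (18), the minimizer $v=R_\delta f$ exists, is unique, and depends linearly and continuously on $f$. Let $\|f-u\|_\omega\le\delta$ and $d_n=\|u-\Pi_nu\|$. The minimum is at most $\delta^2+\delta d_n^2$, so

$$\|A(v-u)\|_H\le2\delta+\delta^{1/2}d_n,\qquad\|(I-\Pi_n)(v-u)\|\le2d_n+\delta^{1/2}.$$

Then (18) gives $\|v-u\|\le5d_n+4\delta^{1/2}$. By Theorem A.3, $d_n\to0$ for every $u\in\mathcal H$, and $d_n\le Ce^{-cn}$ on $X$. Since $\mathcal N(\delta)\le2L$, this proves (i).

For (ii), let $k\ge2$ and $\eta\in(0,1)$, to be fixed below. By subadditivity of $\varpi$, there is an arc $I$ with

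$$\mu_i(I)\le\eta/L,\qquad\mu_e(I)\ge c\eta/\mathcal N(\delta).$$

Let $\xi$ be its midpoint and $r$ its length, which tends to $0$ with $\delta$. Choose $z^*\in D(\xi,r)$ with $\operatorname{dist}(z^*,\Omega)\ge cr$, and set $F(z)=r/(z-z^*)$. Then

$$c\le\int_\Omega|F'|^2\le C,\qquad\int_{\Omega\setminus D(\xi,kr)}|F'|^2\le\frac C{k^2},\qquad F(x_0)=O(r).$$

We show that $F$ is close both to a polynomial of degree $O(\mathcal N(\delta))$ and to a function which is negligible in $\omega$.

Let $t=G_e(z^*)$ and $n'=\lceil k/t\rceil$. By Theorem A.4, $n'\le Ck\mathcal N(\delta)/\eta$. Outside the unit disk, $F\circ\varphi_e^{-1}$ has a single pole, at $\varphi_e(z^*)$, and vanishes at infinity. The residue is $r\varphi_e'(z^*)$, which is $O(t)$ by the gradient estimate for the positive harmonic function $G_e$. Hence the Laurent coefficients of index $m\ge1$ of $F\circ\varphi_e^{-1}$ in $1<|w|<e^t$ are $O(te^{-mt})$.

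Solving a triangular system, we find a polynomial $P$ of degree at most $n'$ such that $P(x_0)=F(x_0)$ and the Laurent coefficients $\beta_m$ of $(F-P)\circ\varphi_e^{-1}$ vanish for $1\le m\le n'$. Green's formula on $\{G_e<t/2\}$ gives

$$\int_\Omega|(F-P)'|^2\le\pi\sum_{m\in\mathbb Z}m|\beta_m|^2e^{mt}\le Ct^2\sum_{m>n'}me^{-mt}\le Cke^{-k}.\tag{21}$$

Next, let $S$ be the partial sum of order $\lceil C_1L\rceil$ of the expansion of $F$ in powers of $\varphi_i$. We fix $C_1$, independently of $k$ and $\eta$, so that $\|F-S\|_\omega\le\delta^2$. By Theorem A.4, $G_i\le C_k\eta/L$ on $D(\xi,kr)$. Orthogonality of the powers of $\varphi_i$ on the set $\{0<G_i\le C_k\eta/L\}$ then gives

$$\int_{\Omega\cap D(\xi,kr)}|S'|^2\le C_k'\eta\int_\Omega|S'|^2.$$

We split the identity $\int_\Omega|S'|^2=\int_\Omega F'\overline{S'}$ over $D(\xi,kr)$ and its complement, and obtain

$$\|S'\|_{L^2(\Omega)}\le C(C_k'\eta)^{1/2}+C/k.\tag{22}$$

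Moreover $S(x_0)=F(x_0)=o(1)$.

Set $p_0=\operatorname{Re}P$ and $q_0=\operatorname{Re}(F-S)$. We fix $k$ large and then $\eta$ small. By (21), (22) and Poincaré's inequality, for small $\delta$,

$$c\le\|p_0\|\le C,\qquad\|p_0-q_0\|\le\frac{\|p_0\|}{4M},\qquad\|q_0\|_\omega\le\delta^2.$$

The polynomial $P$ is uniformly bounded on a fixed disk around $x_0$. Hence $|P|\le C_2^{n'}$ in $\Omega'$ for some $C_2>1$. Lemma 5.1, applied to $C_2^{-n'}p_0$ and $C_2^{-n'}q_0$, proves (ii).

Finally, $\mathcal N(\delta)\ge cL$ for small $\delta$ if and only if $\varpi(s)\le Cs$, that is, if and only if $\mu_e\le C\mu_i$. $\square$

**Corollary 5.1.** *If $\Omega$ is a polygon with smallest angle $\theta$, Theorem 5.1 (i) and (ii) hold with $\mathcal N(\delta)$ replaced by $L^{\theta/(2\pi-\theta)}$ in the error bounds.*

*Proof.* Near $z_j$, the densities of $\mu_i$ and $\mu_e$ are comparable to $|z-z_j|^{\pi/\theta_j-1}$ and $|z-z_j|^{\pi/(2\pi-\theta_j)-1}$. Elsewhere they are comparable to $1$. Since $\theta<\pi$, it follows that $\varpi(s)$ is comparable to $s^{\theta/(2\pi-\theta)}$. $\square$

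**Remark 5.1.** The rate of (i) is also reached with Morozov's constraint. By (18), any minimizer of $\|v-\Pi_nv\|$ over $K^\delta$ has an error at most $4d_n+2\delta^{1/2}$. The projector acts here on the solution, whereas the projector of [9] acts on the data.

### 5.3 Two results in any dimension

**Theorem 5.2.** *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain.*

*(i) If $\Omega$ is of class $C^2$, there is an equivalent scalar product on $V$, independent of $\Omega'$, for which Morozov's method has a Hölder rate on $X$.*

*(ii) Suppose that $\Omega$ lies in a dihedral wedge of angle $\theta<\pi$ whose edge meets $\overline\Omega$, as every polytope does. Then, for every stable method and every $\gamma>\theta/\pi$, we have $\mathcal E_X(R,\delta)\ge\exp(-L^\gamma)$ for small $\delta$.*

*Proof.* For (i), choose $r>0$ such that $\Omega$ has interior and exterior tangent balls of radius $2r$ at every boundary point. Let $s(x)=\operatorname{dist}(x,\partial\Omega)$ and $\Omega_0=\{x\in\Omega:s(x)>r\}$, and define

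$$\varrho(x)=\int_{\Omega_0}k(x-y)\,dy,\qquad k(z)=(r^2-|z|^2)_+^{(3d-1)/2}.$$

This weight is positive in $\Omega$. For small $s=s(x)$, comparison with the tangent balls shows that $\Omega_0\cap D(x,r)$ has thickness comparable to $s$ and width comparable to $\sqrt s$. Hence $\varrho$ is comparable to $s^{(3d-1)/2}s^{(d+1)/2}=s^{2d}$. We set

$$\|v\|_*^2=\|Bv\|^2+\sum_{|\beta|\le d+1}\int_\Omega\varrho\,|\partial^\beta(v-Bv)|^2.$$

Interior estimates on Whitney balls give $\|v\|_*\le C\|v\|$. The reverse inequality follows from $d$ applications of Hardy's inequality

$$\int_\Omega s^{2j}w^2\le C\int_\Omega s^{2j+2}(w^2+|\nabla w|^2),\qquad j\ge0.$$

Let $u\in X$ and $v\in\mathcal H$, and fix $\lambda>1$ with $(\lambda-1)r<\operatorname{dist}(\Omega,\partial\Omega')$. Spherical harmonics of different degrees are orthogonal. Therefore, for $y\in\Omega_0$,

$$\int k(z)\,\partial^\beta u(y+z)\,\partial^\beta v(y+z)\,dz=\int k(z)\,(\partial^\beta u)(y+\lambda z)\,(\partial^\beta v)(y+z/\lambda)\,dz.$$

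The points $y+\lambda z$ remain in a compact subset of $\Omega'$, and the points $y+z/\lambda$ in a compact subset of $\Omega$. Integrating in $y$ gives $|(u,v)_*|\le C\sup_{\mathcal K}|v|$ for a fixed compact $\mathcal K\subset\Omega$. Now (4) and Lemma 2.1 (i) prove (i), uniformly for $u\in X$.

For (ii), choose coordinates such that $0\in\partial\Omega$ and $\Omega\subset\{|\arg z|<\theta/2\}$, where $z=x_1+ix_2$. Take $\max(1,1/\gamma)<a<b<\pi/\theta$. For large $t$, set

$$P=e^{-tz},\qquad Q=P\exp(-t^az^b).$$

In $\Omega$ we have $\operatorname{Re}z\ge c|z|$ and $\operatorname{Re}z^b\ge c|z|^b$. Hence $\|Q\|_\omega\le Ce^{-ct^a}$. Since $\Omega$ is Lipschitz, $\|\operatorname{Re}P\|\ge t\|P\|_{L^2(\Omega)}\ge ct^{1-d/2}$.

Where $|z|\le t^{-1}\log^2t$, we have $|P-Q|+|\nabla(P-Q)|=o(t)|P|$, because $a<b$. Elsewhere, $P$, $Q$ and their gradients decay faster than every power of $t$. Thus $\|\operatorname{Re}(P-Q)\|=o(\|\operatorname{Re}P\|)$.

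Choose $t=(C_1L)^{1/a}$ with $C_1$ large, and $C_2>0$ such that $e^{-C_2t}\operatorname{Re}P\in X$. Lemma 5.1 applies to $e^{-C_2t}\operatorname{Re}P$ and $e^{-C_2t}\operatorname{Re}Q$. It gives $\mathcal E_X(R,\delta)\ge e^{-Ct}$, which proves (ii) since $1/a<\gamma$. $\square$

## Appendix: classical results

The first result is the regularity theorem of Caffarelli [11] and Kinderlehrer–Nirenberg [20] for the obstacle problem. No sign condition on $W$ is needed, by [26, 3]. See also [12] and [23, sections 1.3 and 4].

**Theorem A.1.** *Let $\Omega$ be a Lipschitz domain, and let $D$ be a ball centered at $\xi\in\partial\Omega$. Suppose that $W\in W^{2,p}(D)$ for all $p<\infty$, that $W=0$ in $D\setminus\Omega$, and that $\Delta W=\rho1_\Omega$ in $D$. If $\rho$ is $C^\infty$ (respectively real analytic) in $D$ and $\rho(\xi)\ne0$, then $\partial\Omega$ is $C^\infty$ (respectively real analytic) near $\xi$.*

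**Theorem A.2** (Hörmander [18, Theorem 4.4.2])**.** *Let $\Phi$ be subharmonic in a disk $D\subset\mathbb C$, and let $f\in L^2(D,e^{-\Phi})$. There is a solution of $\bar\partial\phi=f$ with $\int_D|\phi|^2e^{-\Phi}\le C\int_D|f|^2e^{-\Phi}$, where $C$ depends only on $D$.*

The next statement combines the theorems of Farrell–Markushevich and Bernstein–Walsh [14], applied to derivatives.

**Theorem A.3.** *Let $\Omega$ be a bounded simply connected plane Lipschitz domain. Polynomials are dense in the holomorphic functions of $H^1(\Omega;\mathbb C)$. Functions holomorphic and bounded by $1$ in a fixed neighborhood of $\overline\Omega$ are at distance at most $Ce^{-cn}$, in this space, from the polynomials of degree at most $n$.*

The last statement follows from the comparison of the Green function with harmonic measure, the Carleson estimate and the doubling property [19].

**Theorem A.4.** *In the setting of section 5.2, let $(G,\mu)$ be $(G_i,\mu_i)$ or $(G_e,\mu_e)$. For each $k\ge1$ there are $C_k,r_k>0$ with the following property. If $I$ is an arc with midpoint $\xi$ and length $r\le r_k$, then $G\le C_k\mu(I)$ on $\overline{D(\xi,kr)}$. Moreover, $\mu(I)\le C_kG(z)$ at each point $z$ of this disk such that $G(z)>0$ and $\operatorname{dist}(z,\partial\Omega)\ge r/k$.*
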